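\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\stackrel{\text{law}}{=}}
\numberwithin{equation}{section}
\begin{document}
\title{\textbf{Identification and estimation of Ornstein--Uhlenbeck processes of the first and second kind when the law of the noise is unknown}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $H$-self-similar process $Z$ with stationary increments generates Ornstein--Uhlenbeck processes of two kinds: it can drive the Langevin equation directly, or after a Lamperti time change with rate $\kappa>0$. The two kinds agree for Brownian motion and differ for the other fractional Brownian motions. We prove that they agree exactly when $Z$ is a mixture of strictly stable L\'evy motions. More generally, the time changes preserving the law of $\ud Z$ are the affine maps, the M\"obius maps, or all diffeomorphisms, and the last case characterizes these mixtures. When $H<1$ and $Z$ has a finite mean, we show that the stationary solution determines $H$, the drift, the law of $Z$ and, outside the stable case, the rate $\kappa$. For ergodic solutions we obtain consistent estimators from discrete observations that use no knowledge of the law of $Z$.
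\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and overview}
Let $Z=\{Z_t\}_{t\in\R}$ be an $H$-self-similar process with stationary increments ($H$-sssi). For $\kappa\ge0$ put
\begin{equation}\label{noise}
a_\kappa(t)=\frac{e^{\kappa t}-1}{\kappa},\qquad Y^\kappa_t=\int_0^te^{-\kappa Hs}\,\ud Z_{a_\kappa(s)},
\end{equation}
with $a_0(t)=t$, so that $Y^0=Z$. We study the Langevin equation
\begin{equation}\label{langevin}
\ud X_t=-\theta X_t\,\ud t+\ud Y^\kappa_t,\qquad\theta>0.
\end{equation}
When $Z$ is a fractional Brownian motion $B$, the value $\kappa=0$ gives the fractional Ornstein--Uhlenbeck process of the first kind, and $\kappa=1/H$ gives, in law, that of the second kind \cite{KS}. For general $Z$ we say that $X$ is \emph{of the first kind} if $\kappa=0$ and \emph{of the second kind} if $\kappa>0$. We call $\kappa$ the \emph{rate}. For $\theta=\kappa H$, the stationary solution is the Lamperti transform of $Z$.

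Azmoodeh \& Viitasaari \cite{AV} start from the contrast between Brownian motion, for which the Langevin and Lamperti constructions agree, and fractional Brownian motion, for which they do not. They then estimate $\theta$ and $H$ from discrete observations, given that $Z=B$ and $\kappa=1/H$. We ask whether these two pieces of information are needed.

\begin{quote}
\emph{For which noises can the kind be read off from the observations? Can $\theta$, $H$ and $\kappa$ be recovered when the law of $Z$ is unknown?}
\end{quote}
The answers are as follows.

\medskip
\textbf{(i) When $\theta$ is known}, two different rates give the same law if and only if $Z$ is a mixture of strictly stable L\'evy motions (Corollary \ref{doob}). This needs no moments and holds on arbitrarily short intervals. It comes from a classification of the time changes that preserve an sssi noise (Theorem \ref{tri}).

\medskip
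\textbf{(ii) When $\theta$ is unknown}, no further coincidence appears. If $H<1$ and $0<\E|Z_1|<\infty$, the stationary solution determines $\theta$, $H$ and the law of $Z$. It determines $\kappa$ too, apart from the exception in (i) (Theorem \ref{ident}).

\medskip
\textbf{(iii) When the observations are discrete} and the stationary solution is ergodic, one estimator of $(\theta,H,\kappa)$ is consistent for every noise in (ii), again apart from the exception for $\kappa$. It requires only that the mesh tend to zero and the length of the window to infinity (Theorem \ref{est}).

\subsection{History and further motivations}
The agreement of the two constructions for Brownian motion is due to Doob \cite{Do}. Its analogue for strictly stable motions is classical; see Breiman \cite{Br} and Jeanblanc, Pitman \& Yor \cite{JPY}. Statement (i) is the converse, and we have not found it in the literature. Cheridito, Kawaguchi \& Maejima \cite{CKM} separated the constructions for fractional Brownian motion by their covariances. That comparison applies to any square integrable noise with $H\in(0,1)\setminus\{\frac12\}$. It is unavailable under infinite variance, and for $H=\frac12$ the covariance does not depend on $\kappa$ at all.

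Some assumption on the noise is necessary in (ii). Indeed, Viitasaari \cite{Vi} proved that every continuous stationary process solves a Langevin equation with \emph{any} prescribed drift, for a suitable noise with stationary increments. The estimation results known to us therefore fix a specific family of noises. For the Gaussian process of the second kind see \cite{AM,AV,EV}, and for joint estimation in the Gaussian model of the first kind see \cite{BI,HH,HR}. General Gaussian noise of known covariance is treated in \cite{SV}, and Hermite noise in \cite{NT}. Here neither the law of the noise nor the kind is given. In exchange, we prove consistency only, whereas \cite{AV} also has central limit theorems.

We borrow several ideas. Projective invariance of Gaussian noises goes back to L\'evy; see \cite{HKNY}. Theorem \ref{tri} combines the mechanism behind Lie's classification of transformation groups of the line with Ryll-Nardzewski's form of de Finetti's theorem. Lemma \ref{algebra} is a graded variant of a classification by Ovsienko \& Roger \cite[Section 7]{OR}, for which we give a direct proof. The estimator is of the usual minimum distance type, as in \cite{HR}. The work lies in proving that its contrast identifies the parameters.

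\subsection{Plan}
Section \ref{aux} fixes the notation. Sections \ref{known}, \ref{unknown} and \ref{discrete} prove (i), (ii) and (iii). Four technical lemmas for Section \ref{unknown} are in Appendix \ref{app}.

\section{Auxiliary facts}\label{aux}

\subsection{Self-similar noises and their symmetries}
All processes are real and measurable, with locally integrable paths. Equality in law refers to finite dimensional distributions. These also determine the joint laws of pathwise integrals, as one sees by sampling at independent uniform times and applying the law of large numbers.

For $H>0$, the process $Z$ is $H$-sssi if $\{Z_{rt+b}-Z_b\}_t\law\{r^HZ_t\}_t$ for all $r>0$ and $b\in\R$. Such a process is continuous in probability. Integrals of smooth functions, including \eqref{noise}, are defined by integration by parts. For $f\in C_c^\infty(\R)$ we write
\[
\xi(f)=\int f\,\ud Z=-\int f'(x)Z_x\,\ud x,\qquad\chi(f)=\E e^{i\xi(f)}.
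\]
If $G$ has stationary increments and $\rho_\eps$ is a standard mollifier, then
\begin{equation}\label{moll}
\int\mathbf 1_{[s,t]}*\rho_\eps\,\ud G\longrightarrow G_t-G_s\quad\text{in probability}.
\end{equation}
Indeed, $\int\rho_\eps(u)(G_{t+u}-G_t)\,\ud u\to0$ almost surely for almost every $t$ by Lebesgue's theorem, and the law of this variable does not depend on $t$.

\begin{defn}
A \emph{clock} is a smooth function $a$ on an open interval $I$ with $a'>0$. For $f\in C_c^\infty(I)$ put
\[
a_*f=\big(f\,(a')^{-H}\big)\circ a^{-1},\qquad\text{so that}\qquad\xi(a_*f)=\int f(s)a'(s)^{-H}\,\ud Z_{a(s)}.
\]
The clock is a \emph{symmetry} of $Z$ if $\chi(a_*f)=\chi(f)$ for all such $f$.
\end{defn}

Affine clocks are symmetries. So are restrictions, inverses and compositions of symmetries. A clock that is a $C^2$ limit of symmetries on each compact subinterval is also a symmetry, because the functions $a_{n*}f$ then converge in $C^1$ with supports in a fixed compact set.

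\begin{defn}
We call $Z$ a \emph{mixed stable motion} if it has the law of a process which, given a random probability measure $\mu$, is a L\'evy process with law $\mu$ at time one, where almost surely $\hat\mu(u)^t=\hat\mu(t^Hu)$ for all $t>0$ and $u\in\R$.
\end{defn}

Thus $\mu$ is strictly stable of index $1/H$, possibly degenerate. For $H=\frac12$ these processes are Brownian motions multiplied by an independent random constant. For $H<\frac12$ only $Z=0$ qualifies.

\subsection{Ornstein--Uhlenbeck processes of the two kinds}
Since $a_\kappa(t+s)=e^{\kappa s}a_\kappa(t)+a_\kappa(s)$, the noise $Y^\kappa$ has stationary increments. Every solution of \eqref{langevin} satisfies
\begin{equation}\label{weak}
\int(\theta g-g')(t)\,X_t\,\ud t=\int g\,\ud Y^\kappa=\xi(a_{\kappa*}g),\qquad g\in C_c^\infty.
\end{equation}

Call $Z$ \emph{admissible} if $0<H<1$ and $0<\E|Z_1|<\infty$. In that case $\E|Y^\kappa_t|\le C(|t|^H+|t|)$, and
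\[
U_t=\int_{-\infty}^te^{-\theta(t-s)}\,\ud Y_s^\kappa=\theta\int_0^\infty e^{-\theta s}(Y^\kappa_t-Y^\kappa_{t-s})\,\ud s
\]
is the unique stationary solution of \eqref{langevin}; compare \cite{BB}. It is continuous in $L^1(\Omega)$, and any other solution is $X_t=U_t+e^{-\theta t}(X_0-U_0)$. We write $U^{\theta,\kappa}$ when the parameters matter.

\begin{lma}\label{basic}
Let $Z$ be admissible.
\begin{itemize}
\item[(a)] For $\eps>0$ we have $\{\eps^{-H}U^{\theta,\kappa}_{\eps t}\}_t\law U^{\eps\theta,\eps\kappa}$.
\item[(b)] As $\eps\downarrow0$, $\{\eps^{-H}(U_{\eps t}-U_0)\}_t\to Z$ in finite dimensional distributions.
\item[(c)] If $\theta=\kappa(H+m)$ for an integer $m\ge0$, then $\E|U_0|\le\kappa^{-H}\E|Z_1|$, with equality when $m=0$.
\end{itemize}
\end{lma}
\begin{proof}
From $a_\kappa(\eps t)=\eps a_{\eps\kappa}(t)$ we get $\{\eps^{-H}Y^\kappa_{\eps t}\}_t\law Y^{\eps\kappa}$, and (a) follows. Moreover, $Y_t^{\eps\kappa}\to Z_t$ in $L^1$ and $\E|U_{\eps t}-U_0-Y^\kappa_{\eps t}|=O(\eps)$. This gives (b), since $H<1$. In (c),
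\[
U_0=\int_{-1/\kappa}^0(1+\kappa x)^m\,\ud Z_x\law\kappa^{-H}\int_0^1x^m\,\ud Z_x.
\]
The last integral is $Z_1$ if $m=0$, and $\int_0^1mx^{m-1}(Z_1-Z_x)\,\ud x$ if $m\ge1$.
\end{proof}

\section{Identification of the rate when $\theta$ is known}\label{known}
In this section $H>0$ is arbitrary and no moments are assumed. Call a vector field $v\in C^\infty(\R)$ \emph{tangent} if there are numbers $\delta_n\downarrow0$ and symmetries $b_n$, whose domains eventually contain every compact set, such that $(b_n-\mathrm{id})/\delta_n\to v$ in $C^2_{\rm loc}$.

\begin{lma}\label{flow}
The flow maps $\Phi_t^v$ of a tangent field are symmetries on their domains. The tangent fields form a Lie algebra, which contains every smooth $C^2_{\rm loc}$ limit of its elements.
\end{lma}
\begin{proof}
Consider the maps of $\R^3$ given by
\begin{align*}
\hat b_n(x,p,q)&=\big(b_n(x),\,b_n'(x)p,\,b_n''(x)p^2+b_n'(x)q\big),\\
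\hat v(x,p,q)&=\big(v(x),\,v'(x)p,\,v''(x)p^2+v'(x)q\big).
\end{align*}
The $k$th iterate of $\hat b_n$ sends $(x,1,0)$ to the value and first two derivatives of the iterate $b_n^k$ at $x$. The flow of $\hat v$ does the same for $\Phi^v_t$. We have $\hat b_n=\mathrm{id}+\delta_n\hat v+o(\delta_n)$ locally uniformly, and $\hat v$ is locally Lipschitz. The discrete Gronwall inequality, applied as for Euler's scheme, gives $b_n^{\lfloor t/\delta_n\rfloor}\to\Phi^v_t$ in $C^2$ on compact subsets of the domain of $\Phi^v_t$. Hence $\Phi^v_t$ is a symmetry for $t>0$, and by inversion for $t<0$.

If $v$ and $w$ are tangent, the symmetries
\[
\Phi^v_{c\delta},\qquad\Phi^v_\delta\circ\Phi^w_\delta,\qquad\Phi^w_{-\sqrt\delta}\circ\Phi^v_{-\sqrt\delta}\circ\Phi^w_{\sqrt\delta}\circ\Phi^v_{\sqrt\delta}
\]
show that $cv$, $v+w$ and $[v,w]=vw'-wv'$ are tangent. Limits are handled by a diagonal argument.
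\end{proof}

\begin{thm}\label{tri}
The symmetries of an $H$-sssi process $Z$ are exactly
\begin{itemize}
\item[(a)] the affine clocks, or
\item[(b)] the M\"obius clocks $x\mapsto(px+q)/(rx+s)$, or
\item[(c)] all clocks.
\end{itemize}
Case (c) occurs if and only if $Z$ is a mixed stable motion.
\end{thm}
\begin{proof}
\emph{Step 1: one symmetry that is not affine gives all M\"obius clocks.} Composing it with affine maps, we may write it as $a(x)=x+cx^2+O(x^3)$ near $0$, with $c\ne0$. The symmetries $\eps^{-1}a(\eps x)$ show that $x^2$ is tangent. Its flow maps are $x/(1-tx)$ on $\{tx<1\}$. Up to affine maps, every M\"obius clock is a restriction of one of these.

\emph{Step 2: one symmetry that is not M\"obius gives all clocks.} Its Schwarzian derivative is nonzero at some point. By Step 1 we may compose it with M\"obius maps to get $a(x)=x+cx^3+O(x^4)$, with $c\neq0$. The same rescaling shows that $x^3$ is tangent. The fields $1,x,x^2$ are tangent too, and $[x^2,x^n]=(n-2)x^{n+1}$. By Lemma \ref{flow}, all polynomials are tangent, and then so are all smooth fields.

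Let $a$ be any clock and $K$ a compact interval in its domain. After a translation, $a(K)$ lies strictly to the right of $K$. Take $\eps>0$ with $\eps|K|<1$. There is an increasing diffeomorphism $\psi$ of $\R$ equal to $\eps x$ on $K$ and to $\eps a^{-1}+1$ on $a(K)$. The time one map of the field $1/\psi'$ is $\psi^{-1}(\psi+1)$, which equals $a$ on $K$. So $a$ is a symmetry.

\emph{Step 3: case (c) implies that $Z$ is mixed stable.} For $I=[s,t]$ put $\zeta(I)=(t-s)^{-H}(Z_t-Z_s)$. Given two ordered families of disjoint compact intervals $I_1<\dots<I_n$ and $J_1<\dots<J_n$, some clock is affine near each $I_k$ and maps it onto $J_k$. Apply this symmetry to linear combinations of mollified indicators. By \eqref{moll},
\begin{equation}\label{spread}
(\zeta(I_1),\dots,\zeta(I_n))\law(\zeta(J_1),\dots,\zeta(J_n)).
\end{equation}
By continuity in probability, neighbouring intervals may also share an endpoint.

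In particular, all subsequences of $\zeta_k=Z_k-Z_{k-1}$, $k\ge1$, have the same law. Ryll-Nardzewski's theorem \cite[Theorem 1.1]{Ka} states that an infinite sequence with this property is conditionally i.i.d. Let $\mu$ be its random conditional law.

Fix an integer $m\ge1$ and cut $[0,\infty)$ into consecutive intervals $J_k$ of lengths $1,m,1,m,\dots$. The empirical measures of the odd terms of $(\zeta(J_k))_k$ converge almost surely to $\mu$. Those of the even terms converge to the law with characteristic function $\hat\mu(m^{-H}u)^m$. For the sequence $(\zeta_k)_k$ the two corresponding limits coincide, and by \eqref{spread} both sequences have the same law. Thus, almost surely, $\hat\mu(u)^m=\hat\mu(m^Hu)$ for all $m$ and $u$. It follows that $\mu$ is infinitely divisible, and the identity extends to rational and then to real $m>0$.

Finally, \eqref{spread} says that the increments of $Z$ over consecutive intervals $I_k$ have the law of $(|I_k|^H\zeta_k)_k$. Given $\mu$, these are distributed as the increments of the required L\'evy process.

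\emph{Step 4: the converse.} Write $\hat\mu=e^{\Psi}$, so that $\Psi(t^Hu)=t\Psi(u)$. Then $\chi(f)=\E\exp\int\Psi(f)$, and for every clock
\[
\int\Psi(a_*f)=\int\Psi\big((a')^{-H}f\big)\,a'=\int\Psi(f).\qedhere
\]
\end{proof}

\begin{cor}\label{doob}
Let $\kappa_1\ne\kappa_2$ be nonnegative. Suppose that two solutions of \eqref{langevin}, with these rates, the same $\theta$ and $Z$, and any initial values, have the same law on some interval $[0,T]$. Then $Z$ is a mixed stable motion. Conversely, a mixed stable motion satisfies $Y^\kappa\law Z$ for every $\kappa$.
\end{cor}
\begin{proof}
By \eqref{weak}, $a_{\kappa_2}\circ a_{\kappa_1}^{-1}$ is a symmetry on some interval. The Schwarzian derivative of $a_\kappa$ is $-\kappa^2/2$, and it is unchanged by composition on the left with a M\"obius map. So this symmetry is not M\"obius, and we are in case (c). The converse follows from case (c), \eqref{weak} and \eqref{moll}.
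\end{proof}

The Lamperti transform $e^{-\kappa Ht}(Z_{a_\kappa(t)}-Z_{-1/\kappa})$ solves \eqref{langevin} with $\theta=\kappa H$. Taking the rates $\kappa$ and $0$ therefore gives the converse of Doob's theorem.

\begin{rmk}
All three cases occur. For $H>\frac12$, the covariance kernel of $\ud B$ is a multiple of $|x-y|^{2H-2}$. It is preserved by M\"obius clocks, as is well known, because they satisfy $a'(x)a'(y)(x-y)^2=(a(x)-a(y))^2$. So $B$ is in case (b).

Linear fractional stable motion, with kernel $(t-s)_+^d-(-s)_+^d$, index $1<\alpha<2$ and $d=H-1/\alpha>0$, is in case (a). Indeed, the L\'evy measure of $\xi$ is carried by the multiples of the functions $(x-s)_+^{d-1}$. A symmetry must then make $a'(x)^{1-H}(a(x)-a(s))^{d-1}/(x-s)^{d-1}$ constant in $x>s$, for almost every $s$. Differentiating at $x=s$ gives $(1-H-1/\alpha)a''(s)=0$, and $H+1/\alpha>1$.
\end{rmk}

\section{Identification when $\theta$ is unknown}\label{unknown}
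A change of rate could conceivably be compensated by a change of drift. The resulting transformation of the noise is not a time change, so Theorem \ref{tri} does not cover it. We therefore enlarge the class of infinitesimal symmetries to include integration.

Let $Z$ be admissible. Then $\xi(f)$ is defined for Schwartz functions, and
\[
\E|\xi(f)|\le\E|Z_1|\,\|f\|,\qquad\|f\|:=\int|x|^H|f'(x)|\,\ud x.
\]
So $\chi$ is Lipschitz for this norm. Its derivative $\ud\chi(f;g)=i\E[\xi(g)e^{i\xi(f)}]$ is jointly continuous and is bounded by $\E|Z_1|\,\|g\|$.

Let $\mathscr S_0$ be the space of real Schwartz functions all of whose moments vanish. Differentiation $\partial$ is invertible on it. Put $D=x\partial+H$ and
\[
\A_k=\{\partial^{-k}q(D):q\text{ a real polynomial}\},\qquad\A=\bigoplus_{k\in\mathbb Z}\A_k.
\]
This is a graded algebra, with $x=(D-H)\partial^{-1}\in\A_1$, and
\begin{equation}\label{rules}
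\begin{split}
q(D)\partial^{-k}&=\partial^{-k}q(D+k),\\
[\partial,\partial^{-k}q(D)]&=\partial^{1-k}\big(q(D)-q(D-1)\big).
\end{split}
\end{equation}
The \emph{order} of a nonzero element $\partial^{-k}q(D)$ is $\deg q-k$. Define
\[
\g=\{A\in\A:\ud\chi(f;Af)=0\text{ for all }f\in\mathscr S_0\},\qquad\g_k=\g\cap\A_k.
\]

For a formal power series in $\eps$, let $[\,\cdot\,]_m$ denote truncation after $\eps^m$. Call $W=1+\sum_{k\ge1}\eps^kW_k$, with $W_k\in\A$, a \emph{formal symmetry} if
\[
\chi([Wf_\eps]_m)=\chi(f_\eps)+O(\eps^{m+1}),\qquad\eps\downarrow0,
\]
for every $m$ and every polynomial $f_\eps$ in $\eps$ with coefficients in $\mathscr S_0$.

\begin{lma}\label{formal}
The space $\g$ is a Lie algebra containing $\partial$ and $D$. A formal symmetry with $W_k\in\A_k$ for all $k$ is a product $e^{\eps A_1}e^{\eps^2A_2}\cdots$ with $A_k\in\g_k$.
\end{lma}
\begin{proof}
Differentiating the invariance of $\chi$ under affine clocks gives $\partial,D\in\g$. The formal symmetries form a group, because $[WW'f_\eps]_m=[W[W'f_\eps]_m]_m$ and $\chi$ is Lipschitz. If $1+\eps^kA+\cdots$ is a formal symmetry, then $\chi(f+\eps^kAf)=\chi(f)+O(\eps^{k+1})$, so $A\in\g$.

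Conversely, let $A\in\g$ and $p(s)=\sum_{j\le m}s^jA^j/j!$. Since $p'(s)=Ap(s)-s^mA^{m+1}/m!$, we have
\[
\Big|\frac{\ud}{\ud s}\chi(p(s)f)\Big|\le C|s|^m\|A^{m+1}f\|.
\]
Hence $e^{\eps^kA}$ is a formal symmetry for each $k\ge1$. The group commutator of $e^{\eps A}$ and $e^{\eps A'}$ is $1+\eps^2[A,A']+\cdots$, so $\g$ is a Lie algebra. For the factorization, take $A_1=W_1$, let $A_2$ be the coefficient of $\eps^2$ in $e^{-\eps A_1}W$, and continue.
\end{proof}

\begin{thm}\label{ident}
For $i=1,2$, let $Z^i$ be admissible with index $H_i$, and let $U^i$ be the corresponding stationary solution with $\theta_i>0$ and $\kappa_i\ge0$. Then $U^1\law U^2$ if and only if
\[
H_1=H_2,\qquad Z^1\law Z^2,\qquad\theta_1=\theta_2,
\]
and either $\kappa_1=\kappa_2$ or $Z^1$ is a mixed stable motion.
\end{thm}

The restriction $H<1$ cannot be dropped: $Z_t=t\zeta$, with $\zeta$ a random variable, gives $U\equiv\zeta/\theta$.

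\begin{proof}
Sufficiency follows from Corollary \ref{doob}. Assume $U^1\law U^2$. Lemma \ref{basic}(b) gives $H_1=H_2=:H$ and $Z^1\law Z^2=:Z$. By Corollary \ref{doob}, it remains to show that $\theta_1=\theta_2$. Suppose not.

\emph{Step 1: equal rates.} Let $\kappa_1=\kappa_2$ and, say, $\theta_1<\theta_2$. The first equality in \eqref{weak} extends to Schwartz functions. It shows that $\int fU^1\law\int(Vf)U^1$ for every Schwartz $f$, where $V=(\theta_1-\partial)(\theta_2-\partial)^{-1}$. The Fourier multiplier of $V$ has modulus less than one. So $V^nf\to0$ in Schwartz space whenever $\hat f$ has compact support, and then $\int fU^1=0$ almost surely. Such $f$ are dense in $L^1(\R)$. Hence $U^1=0$, contrary to Lemma \ref{basic}(b). From now on let $\kappa_1>\kappa_2$.

\emph{Step 2: a formal symmetry.} Integrate $U^1$ and $U^2$ against $(\theta_1-\partial)(\theta_2-\partial)g$ and use \eqref{weak}. Together with Lemma \ref{basic}(a), this gives
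\begin{equation}\label{key}
\xi\big(a_{\eps\kappa_1*}(\partial-\eps\theta_2)g\big)\law\xi\big(a_{\eps\kappa_2*}(\partial-\eps\theta_1)g\big),\qquad g\in C_c^\infty(\R),\ \eps>0.
\end{equation}
The Taylor series in $\eps$ of the map $f\mapsto e^{w\eps\kappa x}f(a_{\eps\kappa}(x))$ is
\[
P^w_\kappa=e^{w\eps\kappa x}\sum_{n\ge0}\frac{(a_{\eps\kappa}(x)-x)^n}{n!}\,\partial^n=1+\frac{\eps\kappa}2(x^2\partial+2wx)+\cdots.
\]
For real $w$, its coefficient of $\eps^k$ lies in $\A_k$. Write $P_i=P^H_{\kappa_i}$, so that $P_i^{-1}$ is the Taylor series of $a_{\eps\kappa_i*}$. By Lemma \ref{taylor}, \eqref{key} implies that
\begin{equation}\label{W}
W=P_2^{-1}\,\frac{1-\eps\theta_1\partial^{-1}}{1-\eps\theta_2\partial^{-1}}\,P_1
\end{equation}
is a formal symmetry. Its coefficient of $\eps$ shows that
\begin{equation}\label{Q}
Q=x^2\partial+2Hx+c\,\partial^{-1}\in\g,\qquad c=\frac{2(\theta_2-\theta_1)}{\kappa_1-\kappa_2}.
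\end{equation}

\emph{Step 3: some $\g_k$ contains an element of order $j\ne1$.} Repeated commutation with $\partial$ gives $\partial^j\in\g$, by \eqref{rules}. Lemma \ref{radial} then shows that $(\E|\xi(f)|)^2$ is a positive multiple of $\operatorname{Var}\int f\,\ud B$. Therefore the two sides of \eqref{key}, with $\eps=1$ and with $Z$ replaced by $B$, have equal variances.

If $H=\frac12$, then $a_*$ is an isometry for the $L^2$ norm. We get $\int(g'^2+\theta_2^2g^2)=\int(g'^2+\theta_1^2g^2)$, a contradiction.

If $H\ne\frac12$, the covariance kernel of $\ud Y^\kappa$ for $Z=B$ is, off the diagonal, $H(2H-1)k_\kappa(|t-s|)$, where
\[
k_\kappa(t)=\Big(\frac2\kappa\sinh\frac{\kappa t}2\Big)^{2H-2},\qquad k_0(t)=t^{2H-2}.
\]
Polarization gives $\theta_2^2k_{\kappa_1}-k_{\kappa_1}''=\theta_1^2k_{\kappa_2}-k_{\kappa_2}''$ on $(0,\infty)$, and by analytic continuation on $\{\operatorname{Re}t>0\}$. As $t\to t_0=2\pi i/\kappa_1$, the left side grows like $|t-t_0|^{2H-4}$. The right side stays bounded because $\kappa_2<\kappa_1$. This is again a contradiction.

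\emph{Step 4: every nonzero element of every $\g_k$ has order one.} By Lemmas \ref{algebra} and \ref{drift}, there is $\beta\in\C$ such that
\begin{equation}\label{S}
e^{\theta_1u}-e^{\theta_2u}=S(\kappa_1u)-S(\kappa_2u),\qquad S(u)=e^{Hu}\,\frac{e^{\beta u}-1}{e^u-1}.
\end{equation}
If $\beta\notin\mathbb Z$, the right side has a pole at $2\pi i/\kappa_1$, while the left side is entire. Also $\beta\ne0$, since $\theta_1\ne\theta_2$. If $\beta$ is a negative integer, then $S(u)=-\sum_{j=1}^{|\beta|}e^{(H-j)u}$. The negative exponent $\kappa_1(H+\beta)$ then occurs just once in \eqref{S}, which is impossible.

Hence $\beta$ is a positive integer and $S(u)=\sum_{j=0}^{\beta-1}e^{(H+j)u}$. Comparing the largest and the smallest exponents in \eqref{S}, we find
\[
\theta_1=\kappa_1(H+\beta-1),\qquad\theta_2=\kappa_2H.
\]
In particular $\kappa_2>0$. Lemma \ref{basic}(c) now gives the final contradiction,
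\[
\E|U_0^1|\le\kappa_1^{-H}\E|Z_1|<\kappa_2^{-H}\E|Z_1|=\E|U_0^2|.\qedhere
\]
\end{proof}

\section{Estimation based on discrete observations}\label{discrete}
Let $X$ solve \eqref{langevin}, with any initial value, an admissible noise $Z$, and parameter $\vartheta_0=(\theta_0,H_0,\kappa_0)$. Assume that $\vartheta_0$ lies in a known compact set $\Theta\subset(0,\infty)\times(0,1)\times[0,\infty)$. We observe $X$ at the times $t_k=k\Delta_N$, $0\le k\le N$, and put $T_N=N\Delta_N$.

For each candidate $\vartheta=(\theta,H,\kappa)$, we undo the Langevin equation and the time change, and measure how far the result is from being $H$-sssi. For $f\in C_c^\infty(0,\infty)$ put
\[
\Pi_\vartheta f=(\theta-\partial)\big(e^{\kappa Ht}f(a_\kappa(t))\big).
\]
Let $(f_j,r_j,b_j)_{j\ge1}$ enumerate the triples consisting of a function from a countable dense subset of $C_c^\infty(0,\infty)$ and rationals $r>0$, $b\ge0$. Define
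\[
g_{j,\vartheta}=\Pi_\vartheta f_j,\qquad h_{j,\vartheta}=\Pi_\vartheta\Big(r_j^{-H}f_j\Big(\frac{\cdot-b_j}{r_j}\Big)\Big),
\]
and
\begin{align*}
\widehat\varphi_N(g)&=\frac1N\sum_{k=0}^{N-1}\exp\Big(i\Delta_N\sum_{l=0}^{N-k}g(t_l)X_{t_{k+l}}\Big),\\
C_N(\vartheta)&=\sum_{j=1}^N2^{-j}\big|\widehat\varphi_N(g_{j,\vartheta})-\widehat\varphi_N(h_{j,\vartheta})\big|.
\end{align*}
Let $(\widehat\theta_N,\widehat H_N,\widehat\kappa_N)$ be a measurable minimizer of the continuous function $C_N$ on $\Theta$.

\begin{thm}\label{est}
Assume that $U$ is ergodic, $\Delta_N\to0$ and $T_N\to\infty$. Then $\widehat\theta_N\to\theta_0$ and $\widehat H_N\to H_0$ in probability. If $Z$ is not a mixed stable motion, then also $\widehat\kappa_N\to\kappa_0$ in probability.
\end{thm}
\begin{proof}
\emph{Step 1: convergence of the contrast.} Put $\varphi(g)=\E\exp(i\int gU)$, and let $g$ be smooth with support in $[0,R]$. The terms of $\widehat\varphi_N(g)$ with $t_k>T_N-R$ contribute $O(1/T_N)$. Replacing $X$ by $U$ costs $O(|X_0-U_0|/T_N)$. By stationarity and $L^1$ continuity,
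\[
\sup_k\sup_{t\in[t_k,t_{k+1}]}\E\Big|\Delta_N\sum_{l\ge0}g(t_l)U_{t_{k+l}}-\int g(s)U_{t+s}\,\ud s\Big|\longrightarrow0.
\]
Hence, up to an error tending to zero in probability, $\widehat\varphi_N(g)$ is the average of $\exp(i\int g(s)U_{t+s}\,\ud s)$ over $t\in[0,T_N]$. The ergodic theorem gives $\widehat\varphi_N(g)\to\varphi(g)$ in probability.

For $g$ and $h$ supported in $[0,R]$,
\[
|\widehat\varphi_N(g)-\widehat\varphi_N(h)|\le(R+\Delta_N)\|g-h\|_\infty\,\frac1N\sum_{k=0}^N|X_{t_k}|,
\]
and the last average is bounded in probability. For fixed $j$, the functions $g_{j,\vartheta}$ and $h_{j,\vartheta}$ are supported in a common bounded interval and depend continuously on $\vartheta$ in the supremum norm. It follows that $C_N$ converges in probability, uniformly on $\Theta$, to the continuous function
\[
C(\vartheta)=\sum_{j\ge1}2^{-j}|\varphi(g_{j,\vartheta})-\varphi(h_{j,\vartheta})|.
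\]

\emph{Step 2: zeros of the limit.} By \eqref{weak}, $\int(\Pi_{\vartheta_0}f)U=\xi(f)$, so $C(\vartheta_0)=0$. Conversely, suppose $C(\vartheta)=0$. Define
\[
\widetilde Y_t=U_t-U_0+\theta\int_0^tU_s\,\ud s\quad(t\in\R),\qquad\widetilde Z_{a_\kappa(t)}=\int_0^te^{\kappa Hs}\,\ud\widetilde Y_s\quad(t\ge0).
\]
Then $\widetilde Z$ is $L^1$ continuous on $[0,\infty)$, and $\int f\,\ud\widetilde Z=\int(\Pi_\vartheta f)U$. By density and mollification, $C(\vartheta)=0$ gives
\[
\{\widetilde Z_{rx+b}-\widetilde Z_b\}_{x\ge0}\law\{r^H\widetilde Z_x\}_{x\ge0},\qquad r>0,\ b\ge0.
\]
By Kolmogorov's theorem, $\widetilde Z$ extends in law to an integrable $H$-sssi process on $\R$. The noise \eqref{noise} built from this extension agrees in law with $\widetilde Y$ on $[0,\infty)$. Both have stationary increments, so they agree in law on $\R$. Thus $U$ has the law of the stationary solution built from $(\widetilde Z,\theta,\kappa)$. Since $U\neq0$, the process $\widetilde Z$ is admissible.

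Theorem \ref{ident} gives $\theta=\theta_0$ and $H=H_0$, and also $\kappa=\kappa_0$ unless $Z$ is mixed stable. By Step 1 and compactness, the distance from the minimizer of $C_N$ to the zero set of $C$ tends to zero in probability. This proves the theorem.
\end{proof}

\begin{rmk}
No estimator can remove the exception. By Corollary \ref{doob}, for a mixed stable motion neither the law of $U$ nor that of the solution started at zero depends on $\kappa$.
\end{rmk}

\begin{rmk}
The ergodicity assumption holds for fractional Brownian motions, Hermite processes and integrable linear fractional stable motions, for every $\kappa\ge0$. In each case $U$ is a factor of a Gaussian or stable white noise, under translations if $\kappa=0$ and under normalized dilations about $-1/\kappa$ if $\kappa>0$. Both actions are mixing.
\end{rmk}

\appendix
\section{Computations for Section \ref{unknown}}\label{app}

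\begin{lma}\label{taylor}
If \eqref{key} holds, then the series $W$ in \eqref{W} is a formal symmetry.
\end{lma}
\begin{proof}
Let $u$ range over a bounded subset of Schwartz space and be supported in $\{|x|\le\eps^{-1/2}\}$. For $0\le s\le\eps$,
\[
a_{s\kappa*}u(y)=(1+s\kappa y)^{-H}u\big(y\,\ell(s\kappa y)\big),\qquad\ell(z)=\frac{\log(1+z)}z.
\]
For small $\eps$ we have $|s\kappa y|\le\frac12$ on the support, so $|y\,\ell(s\kappa y)|$ is comparable to $|y|$ there. Each derivative in $(s,y)$ is bounded by a polynomial in $|y|$ times finitely many derivatives of $u$ at $y\,\ell(s\kappa y)$. It therefore decays rapidly in $y$, uniformly in $s$, $\eps$ and $u$. Taylor's formula in $s$ gives
\begin{equation}\label{rem}
\big\|a_{\eps\kappa_i*}u-[P_i^{-1}]_mu\big\|=O(\eps^{m+1}).
\end{equation}

Given $f_\eps$ and $m$, let $g_\eps=[(\partial-\eps\theta_2)^{-1}P_1f_\eps]_m$. Choose $\phi\in C_c^\infty(-1,1)$ equal to one near zero, and apply \eqref{key} to $\phi(\sqrt\eps\,x)g_\eps(x)$. This function differs from $g_\eps$ by $O(\eps^n)$ in every Schwartz seminorm, for every $n$. By \eqref{rem}, the two arguments of $\xi$ in \eqref{key} are $f_\eps$ and $[Wf_\eps]_m$, up to errors of norm $O(\eps^{m+1})$. Since $\chi$ is Lipschitz, the claim follows.
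\end{proof}

\begin{lma}\label{radial}
Let $Z$ be admissible. Suppose that $\g$ contains the operator $Q$ in \eqref{Q}, and $\partial^j$ for some integer $j\ne1$. Then there is $C>0$ such that, for all Schwartz functions $f$,
\[
(\E|\xi(f)|)^2=C\int_0^\infty|\hat f(\lambda)|^2\lambda^{1-2H}\,\ud\lambda.
\]
The right side is a constant multiple of $\operatorname{Var}\int f\,\ud B$.
\end{lma}
\begin{proof}
Let $\mathscr B$ consist of the real $f$ with $\hat f\in C_c^\infty(\R\setminus\{0\})$, where $\hat f(\lambda)=\int e^{-i\lambda x}f(x)\,\ud x$. This space is dense among Schwartz functions, simultaneously for $\|\cdot\|$ and for the displayed Hilbert norm. Indeed, high frequencies can be cut off in Schwartz space. To cut off low frequencies, subtract $f*\phi_L$, where $\phi_L=L^{-1}\phi(\cdot/L)$ and $\phi$ is a real Schwartz function with $\hat\phi=1$ near zero. Both norms of $f*\phi_L$ are $O(L^{H-1})$. So it suffices to work on $\mathscr B$.

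Identify $f\in\mathscr B$ with $F=\lambda^{1/2-H}\hat f\in C_c^\infty((0,\infty);\C)$. In this variable,
\[
\partial=i\lambda,\qquad Q=-i\Big(\partial_\lambda\lambda\partial_\lambda+\frac{c-(H-\frac12)^2}{\lambda}\Big).
\]
If $j$ were even, $\chi$ would be constant along the curve $e^{-t\lambda^j}F$, which tends to zero as $t\to\infty$. Then $\chi\equiv1$ and $Z=0$. So $j$ is odd and $i\lambda^j\in\g$.

For real smooth $m$ and $v$, put $\Lambda_v=v\partial_\lambda+v'/2$. Then
\[
[Q,im]=2\Lambda_{\lambda m'},\qquad[\Lambda_v,im]=ivm'.
\]
By induction, $\g$ contains $i\lambda^n$ and $\Lambda_{\lambda^n}$ for all the odd integers $n=j+k(j-1)$, $k\ge0$. As $j\ne1$, these powers span a dense subspace of $C^\infty(K)$ for each compact interval $K\subset(0,\infty)$. Therefore
\begin{equation}\label{ward}
\ud\chi(F;imF+\Lambda_vF)=0\qquad\text{for all real smooth }m,v.
\end{equation}

Write $\langle F,G\rangle=\operatorname{Re}\int\bar FG$. We claim that $\ud\chi(F;G)=0$ whenever $F\ne0$ and $\langle F,G\rangle=0$. Suppose first that $G$ is supported in an open interval on which $F$ has no zero. Then
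\[
v(\lambda)=\frac2{|F(\lambda)|^2}\int_0^\lambda\operatorname{Re}(\bar FG)
\]
is smooth with compact support in that interval. Moreover $\operatorname{Re}(\bar F\Lambda_vF)=\frac12(v|F|^2)'=\operatorname{Re}(\bar FG)$. So $G-\Lambda_vF=imF$ with $m$ real and smooth, and \eqref{ward} applies.

In general, choose $b\in C_c^\infty(0,\infty)$ equal to one on an open interval containing both supports. The range of $F$ is a null set in $\C$, so we may let $\delta\to0$ with $-\delta$ outside that range. Apply the first case to $F+\delta b$ and $G-r_\delta F$, where $r_\delta=\langle F+\delta b,G\rangle/\langle F+\delta b,F\rangle\to0$. Continuity of $\ud\chi$ proves the claim.

Thus $\chi$ is constant along great circles of the $L^2$ spheres. The law of $\xi(f)$ depends only on $\|F\|_{L^2}$, and the result follows by homogeneity.
\end{proof}

In the last two lemmas we use complex coefficients. For $\beta\in\C$, let $\sigma_\beta$ be the automorphism of $\A$ that fixes $\partial$ and sends $D$ to $D-\beta$. For integer $\beta$ it is $A\mapsto\partial^{-\beta}A\partial^\beta$. With $w=H+\beta$, put $L_{-1}(w)=\partial$ and, for $k\ge0$,
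\[
L_k(w)=\sigma_\beta\big(x^{k+1}\partial+(k+1)wx^k\big)=\partial^{-k}(D+kw)\prod_{j=1}^k(D+j-w).
\]
The second expression uses $\partial^kx^k=(x\partial+1)\cdots(x\partial+k)$. The first shows that $[L_j,L_k]=(k-j)L_{j+k}$.

\begin{lma}\label{algebra}
If every nonzero element of every $\g_k$ has order one, there is $w\in\C$ such that $\g_k\subset\C L_k(w)$ for all $k\ge1$.
\end{lma}
\begin{proof}
Each $\g_k$ has dimension at most one, since otherwise leading terms could be cancelled. If $\g_k\ne0$, let $M_k$ be its element with leading term $x^{k+1}\partial$. Thus $M_{-1}=\partial$ and $M_0=D$. Comparing leading terms gives $[M_j,M_k]=(k-j)M_{j+k}$ whenever $M_j$ and $M_k$ exist and $j\ne k$. In particular, if $M_k$ exists and $k\geq0$, then so does $M_{k-1}$. By \eqref{rules}, $M_{k-1}$ determines $M_k$ up to a multiple of $\partial^{-k}$.

We may assume that $M_1$ exists. Since $L_1(w)=\partial^{-1}(D^2+D+w(1-w))$, we have $M_1=L_1(w)=L_1(1-w)$ for some $w\in\C$. If $\g_2=0$, all later $\g_k$ vanish and we are done. Otherwise $M_2=L_2(w)+\gamma\partial^{-2}$ for some $\gamma$, and
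\[
\Omega:=[M_1,[M_1,[M_1,M_2]]]-6[M_2,[M_1,M_2]]=6M_5-6M_5=0.
\]

Regard $\Omega$ as a polynomial in free variables $w$ and $\gamma$. It is quadratic in $\gamma$, with leading coefficient
\[
-6[\partial^{-2},[L_1(w),\partial^{-2}]]=-6[\partial^{-2},\partial^{-3}(4D+6)]=48\,\partial^{-5}.
\]
It vanishes when $M_2=L_2(w)$ and when $M_2=L_2(1-w)$. These correspond to $\gamma=0$ and $\gamma=\gamma^*:=2w(1-w)(2w-1)$. Hence $\Omega=48\gamma(\gamma-\gamma^*)\partial^{-5}$ when $\gamma^*\ne0$, and by continuity for all $w$. Replacing $w$ by $1-w$ if necessary, we obtain $M_2=L_2(w)$. Repeated commutation with $M_1$ gives $M_k=L_k(w)$ for all $k$.
\end{proof}

\begin{lma}\label{drift}
Suppose that $W$ in \eqref{W} is a formal symmetry and that $\g_k\subset\C L_k(w)$ for all $k\ge1$. Then \eqref{S} holds with $\beta=w-H$.
\end{lma}
\begin{proof}
By the Baker--Campbell--Hausdorff formula, the series $\exp(\sum_{k\ge1}c_k\eps^kL_k(w))$ with $c_k\in\C$ form a group $\Gamma$. Lemma \ref{formal} gives $W\in\Gamma$.

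The series $R_i=\sigma_\beta(P^w_{\kappa_i})$ also lie in $\Gamma$. Indeed, the formal map $a_{\eps\kappa}(x)=x+\eps\kappa x^2/2+\cdots$ is an infinite composition of time one maps of fields $c_k\eps^kx^{k+1}$, with the $c_k$ chosen successively. For such a time one map $\Phi$, the operator $f\mapsto(\Phi')^wf\circ\Phi$ is $\exp\big(c_k\eps^k(x^{k+1}\partial+(k+1)wx^k)\big)$.

The chain rule gives $\partial P^w_\kappa=P^w_\kappa\big(\partial+\eps\kappa(x\partial+w)\big)$, and $\sigma_\beta(x\partial+w)=D$. Thus
\[
P_i^{-1}\partial P_i=R_i^{-1}\partial R_i=\partial+\eps\kappa_iD.
\]
The middle factor in \eqref{W} commutes with $\partial$. Hence $G=W^{-1}R_2^{-1}R_1\in\Gamma$ commutes with $\partial+\eps\kappa_1D$. If $G=1+c_k\eps^kL_k+\cdots$, the coefficient of $\eps^k$ in this commutator gives $c_k(k+1)L_{k-1}=0$. So $G=1$, that is,
\begin{equation}\label{WR}
W=R_2^{-1}R_1.
\end{equation}

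It remains to compute $R_i$. The chain rule also gives $P^{v+1}_\kappa\partial=(\partial-\eps\kappa v)P^v_\kappa$ for every $v$. If $\beta$ is a nonnegative integer, it follows that
\[
R_i=\partial^{-\beta}P^{H+\beta}_{\kappa_i}\partial^\beta=\prod_{j=0}^{\beta-1}\big(1-\eps\kappa_i(H+j)\partial^{-1}\big)\,P_i.
\]
Write $S(u)=\sum_{k\ge0}s_k(\beta)u^k/k!$. Each $s_k$ is a polynomial in $\beta$, and it equals $\sum_{j=0}^{\beta-1}(H+j)^k$ for integer $\beta\ge0$. For those $\beta$ we have shown that
\[
R_i=\exp\Big(-\sum_{k\ge1}\frac{s_k(\beta)}k(\eps\kappa_i)^k\partial^{-k}\Big)P_i.
\]
On both sides, the coefficient of each power of $\eps$ is a polynomial in $\beta$. So the identity holds for all $\beta\in\C$. Insert it in \eqref{WR}, cancel $P_1$ and $P_2$ against \eqref{W}, and take logarithms. We obtain
\[
\theta_1^k-\theta_2^k=(\kappa_1^k-\kappa_2^k)\,s_k(\beta),\qquad k\ge1.
\]
Multiplying by $u^k/k!$ and summing gives \eqref{S} near zero, and hence as an identity of meromorphic functions.
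\end{proof}

\end{document}
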